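# A Sharp Sparsity Threshold for the Total Predictive Risk of Sketched Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Chi and Ipsen expressed the total bias, variance and predictive risk of sketched linear regression through two projectors, and proposed rank preservation as a diagnostic. Their formulas hold for every sketching scheme, but they do not say which schemes make these quantities small. We ask how sparse a data-oblivious sketch can be if its total risk, with no failure event excluded, must be bounded over all designs.

We find a sharp threshold. For $n$ observations, $p$ variables and $r$ sketched rows, it is an explicit integer $s_*$ of order $\min\{p,\log(n/p)/\log(r/p)\}$. With fewer than $s_*$ nonzeros per column, every scheme has unbounded risk, even over orthonormal designs on which it preserves rank almost surely. With $s_*+O(\sqrt{s_*\log(2s_*)})$ nonzeros per column, Gaussian entries on a random expander give an exactly unbiased solution. Its risk is asymptotically that of the best dense sketch when $s_*\to\infty$, $n\gg r\log r$, and $r/p$ is bounded away from one.

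## 1 Introduction

Sketching replaces a regression with $n$ observations by one with $r\ll n$ observations, and its cost is governed by the number of nonzeros in the sketching matrix. Sparse sketches are usually analyzed outside a small failure event that depends on the design. The total uncertainties of Chi and Ipsen [4] average over every draw, so rare draws can dominate them. This raises a question: how much sparsity is compatible with a small total risk?

Let $\mathcal I_s$ be the smallest worst-case factor by which an oblivious sketch with $s$ nonzeros per column inflates the total predictive risk. Define

$$
s_*\equiv\min\Big\{s\in\mathbb Z_{\ge0}:\ n\binom{p-1}{s}\le (p-1)\binom rs\Big\}.
$$

We prove that $\mathcal I_s=\infty$ for $s<s_*$. Conversely, if $r\ge(1+c)p$, $n\ge r\log r$, $2\le s\le r$ and $s\ge s_*+C\sqrt{s\log s}$, then

$$
\frac{n-p-1}{r-p-1}\le \mathcal I_s\le\Big(1+C\sqrt{\tfrac{\log s}{s}}+C\sqrt{\tfrac{r\log r}{n}}\Big)\frac{n-p-1}{r-p-1}, \tag{1}
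$$

where $C$ depends only on $c>0$. The left side is the optimum over all oblivious sketches, including dense ones. The upper bound is the main work of this paper.

### 1.1 Related work

Unconditional risk formulas are known for dense rotation-invariant sketches. Epperly and Webber [8] prove that a random orthonormal sketch is minimax optimal for a fixed response, and report experiments in which sparse sketches perform similarly. Dobriban and Liu [7] give asymptotic risks under the linear model. Volume sampling [6] also has unconditional guarantees, but it depends on the design.

The closest moment bounds for sparse sketches concern the inverse Gram matrix [5] and the oblique projector [14]. They use design-dependent sketches and condition on a design-dependent event.

For oblivious sketches with $r=O(p)$, sparsity $O(\log p)$ gives a subspace embedding with high probability [10]. A constant lower bound on the smallest singular value needs sparsity about $\sqrt{\log p}$, under a mild overlap condition [3, 13]. Expanders have also been used as subspace embeddings [12]. These results do not control the risk on the failure event.

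Several of our tools come from elsewhere. The count that defines $s_*$ is the bound of Paterson, Stinson and Wei [15] for combinatorial batch codes. Lemma 4 uses Stein's integration by parts [16]. Lemma 6 adapts the online matching argument of Feldman, Friedman and Pippenger [9]. The recursion in Section 6 is in the spirit of resolvent expansions for random operators [1].

### 1.2 Overview

There are two regimes. Section 3 treats $s<s_*$, where some design must lose rank and nearby designs have arbitrarily large variance. Sections 4–6 treat sparsities slightly above $s_*$. There we construct a scheme and bound its risk one column at a time. Section 7 draws consequences for sketching diagnostics.

## 2 Sketched Linear Regression

### 2.1 Preliminaries

Throughout, $p+2\le r<n$. A *design* is a matrix $X\in\mathbb R^{n\times p}$ of rank $p$, and

$$y=X\beta_0+e,\qquad e\sim\mathcal N(0,\sigma^2I_n).$$

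A *scheme* is a distribution of matrices $S\in\mathbb R^{r\times n}$ that does not depend on $X$ or $y$. We require $\operatorname{rank}(S)\ge p$ almost surely, since other draws lose rank on every design. For an integer $s$, a scheme is *$s$-sparse* if $S$ has at most $sn$ nonzeros almost surely.

We write $S_j$ for column $j$ of $S$, $N_j\subseteq[r]$ for its support, and $N(T)=\bigcup_{j\in T}N_j$. Put

$$f(t)\equiv\binom{p-1}{t}\Big/\binom rt ,$$

so that $s_*$ is the least $t$ with $nf(t)\le p-1$. Then $1\le s_*\le p$. For $t\le p$ we have $((p-t)/r)^t\le f(t)\le((p-1)/r)^t$.

Hence, for $r\ge(1+c)p$, the threshold has order $\min\{p,\log(n/p)/\log(r/p)\}$. It is asymptotic to $\log(n/p)/\log(r/p)$ when this ratio tends to infinity and is $o(p)$.

### 2.2 The sketched solution and its risk

The sketched solution is $\tilde\beta=(SX)^\dagger Sy$. The oblique projector and the bias projector of [4] are

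$$P=X(SX)^\dagger S\qquad\text{and}\qquad P_0=(SX)^\dagger SX.$$

Since $X\tilde\beta-X\beta_0=Pe-X(I-P_0)\beta_0$, the total predictive risk is

$$
\mathbb E\|X\tilde\beta-X\beta_0\|_2^2=\sigma^2\,\mathbb E\|P\|_F^2+\mathbb E\|X(I-P_0)\beta_0\|_2^2. \tag{2}
$$

If $\operatorname{rank}(SX)=p$ almost surely, then $\tilde\beta$ is unbiased and the last term vanishes.

The exact solution has risk $p\sigma^2$. The *inflation* of a scheme is the supremum of (2) over $X$ and $\beta_0$, divided by $p\sigma^2$. We let $\mathcal I_s$ be the infimum of the inflation over $s$-sparse schemes.

### 2.3 The dense benchmark

The following is the linear-model form of [8, Theorems 2.1 and 2.2]. We include the short proof.

**Proposition 1 (Dense optimum).** *Every scheme has inflation at least $(n-p-1)/(r-p-1)$. A uniformly random $S$ with orthonormal rows attains this value.*

*Proof.* Fix $S$, and let $W\in\mathbb R^{n\times r}$ have orthonormal columns whose span contains the rows of $S$. Draw $X$ with independent standard normal entries. Almost surely, $\tilde\beta$ is a linear unbiased estimator based on $W^Ty$. The Gauss–Markov theorem gives

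$$\|P\|_F^2\ge\operatorname{tr}[(X^TWW^TX)^{-1}X^TX],$$

with equality if $S=W^T$. By the inverse Wishart mean, the right side has expectation $p+p(n-r)/(r-p-1)$. Averaging over $S$ proves the bound, and rotation invariance gives the equality case. ∎

## 3 Total Risk Below the Threshold

We first show that a chance of rank loss on one design forces large variance on designs that never lose rank.

**Lemma 1 (Rank loss implies unbounded variance).** *Suppose that $\Pr[\operatorname{rank}(SX_0)<p]>0$ for some design $X_0$. Then for every $K$ there is a design with orthonormal columns on which rank is preserved almost surely and $\mathbb E\|P\|_F^2\ge K$.*

*Proof.* For each $S$ of rank at least $p$, the set of $X$ with $\operatorname{rank}(SX)<p$ has Lebesgue measure zero. By Fubini's theorem, there are designs $X_m\to X_0$ on each of which rank is preserved almost surely. Let $P_m$ be their oblique projectors.

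Almost surely on the event $\operatorname{rank}(SX_0)<p$, we have $\|(SX_m)^\dagger\|_2\to\infty$. Since $(SX_m)^\dagger=X_m^\dagger P_mS^\dagger$, also $\|P_m\|_F\to\infty$ there. Fatou's lemma gives $\mathbb E\|P_m\|_F^2\to\infty$. Under rank preservation, $P_m$ depends on $X_m$ only through its range, so we may orthonormalize $X_m$. ∎

**Theorem 1 (Unbounded risk).** *If $s<s_*$, then every $s$-sparse scheme loses rank with positive probability on a design consisting of $p$ columns of $I_n$. Hence the conclusion of Lemma 1 holds, and $\mathcal I_s=\infty$.*

*Proof.* Let $A$ be a uniformly random set of $p-1$ rows. It contains $t$ given rows with probability $f(t)$. The difference $f(t)-f(t+1)$ is the probability that it contains $t$ given rows and omits one more, which is nonincreasing in $t$. So $f$ is convex and nonincreasing.

Fix $S$ with at most $sn$ nonzeros. The expected number of columns supported in $A$ is

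$$\sum_jf(|N_j|)\ge nf(s)>p-1 .$$

Thus some $p$ columns lie in $p-1$ rows and are linearly dependent. There are finitely many sets of $p$ columns, so one of them is dependent with positive probability. ∎

The designs in Lemma 1 are orthonormal, so the total variance and mean squared error of $\tilde\beta$ are unbounded too. Conditioning on rank preservation does not help, because that event has probability one. Theorem 1 also shows that no scheme below the threshold is unbiased on all designs.

## 4 A Screened Gaussian Sketch

For Sections 4–6, fix $c>0$ and assume

$$
r\ge(1+c)p,\qquad n\ge r\log r,\qquad 2\le s\le r,\qquad s\ge s_*+C\sqrt{s\log s}. \tag{3}
$$

Put $\epsilon=\sqrt{(\log s)/s}$, $w=\epsilon s$ and $\eta=\sqrt{(r\log r)/n}$. Constants in $O(\cdot)$ depend only on $c$, and $C$ is chosen large in terms of them. Since (3) gives $\epsilon\le1/C$, we may take $\epsilon$ small and $s$ large.

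### 4.1 Parameters

If $s\ge p+4$, set $k=\theta=\delta=0$ and $q=p$. Otherwise, set

$$
k=\lceil\epsilon p\rceil,\qquad q=p+11k,\qquad m=s-7-\lfloor5/\epsilon\rfloor,
$$

$$
\omega=\binom qm\Big/\binom rm,\qquad \theta=s^{s-m}\omega,\qquad \delta=ns^7\theta/p .
$$

In this second case, $4\le k<p/7$ and $k=O(\epsilon p)$. In both cases, $q/r\le(p/r)^{1/2}$.

**Lemma 2 (Size of $\delta$).** *We have $\delta\le(p/r)^{Cw/4}\le s^{-2}$. If $k>0$, then also $\delta^{k-1}ns^p\le1$.*

*Proof.* We may assume $s\le p+3$. Then $m\le p$, $s_*\le p-1$, $m-s_*\ge(C-1)w$ and $s^{s-m+7}=e^{O(w)}$.

Let $\nu=0$ if $s\le p/2$, and $\nu=q-p+1$ otherwise. In either case $\nu=O(w)$, so $s_*+\nu\le m$. For $0\le a<s_*$ we claim that

$$
\frac{q-\nu-a}{r-\nu-a}\le(1+O(\epsilon))\,\frac{p-1-a}{r-a}.
$$

If $\nu=0$, this follows from $p-1-a\ge p/2$ and $q-p+1=O(\epsilon p)$. If $\nu>0$, the numerators are equal, while $r-\nu-a\ge cp$ and $\nu=O(\epsilon p)$.

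Apply this inequality to $s_*$ of the factors in $\omega=\prod_{a<m}(q-a)/(r-a)$, and bound the others by $q/r$. Since $f(s_*)\le p/n$,

$$
\delta\le e^{O(w)}(p/r)^{(C-1)w/2}\le(p/r)^{Cw/4}\le s^{-2}.
$$

Finally, $(k-1)w\ge\frac12p\log s$ and $n\le p/f(p-1)\le(2er/p)^p$. Therefore

$$\delta^{k-1}ns^p\le\big[(p/r)^{(C\log s)/8}\cdot 2esr/p\big]^p\le1. \qquad∎$$

### 4.2 The scheme

Draw the supports $N_1,\dots,N_n$ independently and uniformly among the $s$-subsets of $[r]$. Fill them with independent standard normal values. Accept $S$ if

$$
|N(T)|\ge\min\{12|T|,q\}\quad\text{for all }T\subseteq[n], \tag{4}
$$

$$
\|S\|_2^2\le(1+4\eta)\,ns/r. \tag{5}
$$

The *screened scheme* is the law of $S$ given acceptance. Neither test involves the design. Unless stated otherwise, probabilities and expectations below refer to the law before screening, under which the columns are independent.

**Lemma 3 (Acceptance probability).** *A draw is accepted with probability at least $1-2/s$.*

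*Proof.* If $s\ge p+4$, then (4) always holds. Otherwise it suffices to check sets of size $1\le t\le\lceil q/12\rceil$. Put $z=\min\{12t,q\}$. The probability that some set of size $t$ fails is at most

$$
\binom nt\binom rz\left[\binom zs\Big/\binom rs\right]^t
\le\left[\frac{12en}{z}\Big(\frac{er}{z}\Big)^{12}\Big(\frac zq\Big)^s\omega\right]^t
\le\left[12e^{13}(r/p)^{12}\delta\right]^t,
$$

where we used $s\ge13$. By Lemma 2, these terms sum to at most $1/s$.

For (5), let $A_j=S_jS_j^T/s$. The matrix Laplace bound for independent symmetric matrices [17, Theorem 3.6] states that

$$
\Pr\Big[\lambda_{\max}\Big(\sum_jA_j\Big)\ge x\Big]\le e^{-\eta x}\operatorname{tr}\exp\Big(\sum_j\log\mathbb Ee^{\eta A_j}\Big).
$$

Invariance under signed permutations gives $\mathbb Ee^{\eta A_j}=(1+\alpha/r)I$, where $\alpha=(1-2\eta/s)^{-s/2}-1$. Since $s\ge4$ and $\eta\le1$, we have $\alpha\le\eta+2\eta^2$. With $x=(1+4\eta)n/r$, the bound is at most $re^{-2\eta^2n/r}=1/r\le1/s$. ∎

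## 5 A Column-Wise Approach

Given (5), it remains to bound the expected trace of the inverse sketched Gram matrix. The argument removes columns and rows of $S$, so we work with a family of reduced problems.

### 5.1 Reduced problems

Fix $0<\lambda\le1$. No constant below depends on $\lambda$. A *state of depth $t$*, for $0\le t\le k$, is a nonrandom triple $(J,D,L)$ in which

- $J\subseteq[n]$ is a set of remaining columns,
- $D\subseteq[r]$ is a set of $6t$ deleted rows, and
- $L\subseteq\mathbb R^n$ is a subspace of dimension $d\le p$ whose vectors are supported in $J$.

Let $U$ be an orthonormal basis of $L$, with rows $u_j^T$. Let $S^D$ be $S$ with the rows in $D$ set to zero. Define

$$
M=(S^DU)^T(S^DU)+\lambda I,\qquad \Gamma_j=u_j^TM^{-1}u_j,
$$

so that $\operatorname{tr}M^{-1}=\sum_j\Gamma_j$. Sums over $j$ include only indices with $u_j\ne0$.

Fix such a $j$. Let $V$ be an orthonormal basis of $L_j=\{x\in L:x_j=0\}$, and put $Z=S^DV$. Let $x^0\in L$ be orthogonal to $L_j$ with $x^0_j=1$. Minimizing over $x^0+L_j$ gives

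$$
\frac1{\Gamma_j}=\min_{x\in L,\ x_j=1}\big(\|S^Dx\|_2^2+\lambda\|x\|_2^2\big)=\phi(S_j),\qquad \phi(z)\equiv(z+b)^TQ(z+b)+\kappa .
$$

Here $b=S^D(x^0-e_j)$, where $e_j$ is the $j$th coordinate vector, and $\kappa=\lambda\|x^0\|_2^2$. The matrix $Q$ is $I-Z(Z^TZ+\lambda I)^{-1}Z^T$ with the rows and columns in $D$ set to zero. None of $Q$, $b$, $\kappa$ depends on column $j$, and

$$
0\preceq Q\preceq I,\qquad \operatorname{tr}(I-Q)\le p-1+|D|. \tag{6}
$$

Let $\mathbb E_j$ average over the nonzero values of column $j$ only. Define

$$
\tau_j=\sum_{i\in N_j}Q_{ii},\qquad \gamma_j=\mathbb E_j\Gamma_j,\qquad \rho_j=\frac1{s+\phi(0)},\qquad h_j=\tfrac12S_j^T\nabla\log\phi(S_j).
$$

Note that $\rho_j$ does not depend on column $j$. We call column $j$ *blocked* if $\tau_j<5$.

**Lemma 4 (Averaging over one column).**

1. *$\gamma_j\ge\rho_j$. If $j$ is not blocked, then $\gamma_j\le s\rho_j$.*
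2. *$\mathbb E_jh_j\ge(\tau_j-2)\gamma_j$ and $\mathbb E_jh_j\ge-s$.*
3. *$\gamma_j\le\frac1{24}\operatorname{tr}[(Q_{RR})^{-1}]$ for every $R\subseteq N_j\setminus D$ with $|R|=6$.*

*Proof.* (1) Jensen's inequality gives $\gamma_j\ge1/(\tau_j+\phi(0))\ge\rho_j$.

After a rotation of the Gaussian values, $\phi(S_j)=\sum_a(\sqrt{\mu_a}g_a+b_a')^2+\kappa'$. Here the $g_a$ are independent standard normals, the $\mu_a\in[0,1]$ are the eigenvalues of $Q_{N_jN_j}$, and $\kappa'>0$. Hence, for $t\ge0$,

$$
\mathbb E_je^{-t\phi}=e^{-t\kappa'}\prod_a\frac{\exp\big(-t\,b_a'^2/(1+2t\mu_a)\big)}{(1+2t\mu_a)^{1/2}}
\le(1+2t)^{-\tau_j/2}\exp\Big(-\frac{t\phi(0)}{1+2t}\Big), \tag{7}
$$

because $1+2t\mu\ge(1+2t)^\mu$. Integrate over $t$ and substitute $x=2t/(1+2t)$. For $\tau_j\ge5$ this gives

$$
\gamma_j\le\frac12\int_0^1(1-x)^{\tau_j/2-2}e^{-x\phi(0)/2}\,dx\le\frac1{\tau_j-4+\phi(0)}\le s\rho_j .
$$

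(2) Put $v=Q(S_j+b)$, so that $\|v\|_2^2\le\phi(S_j)$. Gaussian integration by parts gives

$$
\mathbb E_jh_j=\mathbb E_j\Big[\frac{\tau_j}{\phi}-\frac{2\sum_{i\in N_j}v_i^2}{\phi^2}\Big]\ge(\tau_j-2)\gamma_j .
$$

For the second bound, fix all values in column $j$ except one, called $g$. Then $\phi$ is either constant in $g$ or a positive multiple of $|g-\zeta|^2$ with $\operatorname{Im}\zeta>0$. The corresponding term of $h_j$ is zero or $\operatorname{Re}[g/(g-\zeta)]$. From $1/(g-\zeta)=\mathrm i\int_0^\infty e^{-\mathrm it(g-\zeta)}dt$ we obtain

$$
\Big|\mathbb E\frac g{g-\zeta}\Big|=\Big|\int_0^\infty te^{-t^2/2}e^{\mathrm it\zeta}\,dt\Big|\le1 .
$$

There are $s$ such terms.

(3) The matrix $Q_{RR}$ is positive definite because $R\cap D=\emptyset$. Fix the values outside $R$ and absorb them into $b$. The equality in (7), applied on $R$, shows that the Laplace transform of $\phi$ is at most that of $g^TQ_{RR}g$, where $g\sim\mathcal N(0,I_6)$. Integrating and using Cauchy–Schwarz gives

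$$
\gamma_j\le\mathbb E\frac1{g^TQ_{RR}g}\le\mathbb E\frac{g^T(Q_{RR})^{-1}g}{\|g\|_2^4}=\frac{\operatorname{tr}[(Q_{RR})^{-1}]}{6\cdot4}. \qquad∎
$$

### 5.2 Unblocked columns

The $h_j$ are the diagonal entries of a regularized version of the oblique projector $P$. Its trace is at most $p$, and this controls all unblocked columns at once.

**Lemma 5 (Trace bound).** *In every state, for every $j$ and every $A\subseteq[r]$ with $|A|\le7$,*

$$
\Pr[\,j\text{ is blocked}\mid A\subseteq N_j,\ \text{all other columns}\,]\le\theta. \tag{8}
$$

*Moreover,*

$$
\sum_j\mathbb E\big[\mathbf 1_{\tau_j\ge5}\,(\tau_j-2)\gamma_j\big]\le(1+\delta)p\qquad\text{and}\qquad\sum_j\mathbb E\rho_j=O(p/s). \tag{9}
$$

*Proof.* If $s\ge p+4$, then $D=\emptyset$, and (6) gives $\tau_j\ge s-p+1\ge5$. So (8) holds with $\theta=0$.

Otherwise, let $H=\{i:Q_{ii}<\epsilon\}$. By (6), $|H|\le(p+6k)/(1-\epsilon)\le p+9k\le q-7$. A blocked column has at most $\lfloor5/\epsilon\rfloor$ rows outside $H$, so $N_j\setminus A$ contains $m$ rows of $H$. A union bound shows that this has conditional probability at most

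$$\binom{s-|A|}{m}\binom{q-7}{m}\Big/\binom{r-7}{m}\le\theta .$$

For (9), the Schur complement formula gives $\det M=\det(Z^TZ+\lambda I)\,\phi(S_j)/\|x^0\|_2^2$. Thus $h_j=\frac12S_j^T\nabla_{S_j}\log\det M$. Summing over $j$ differentiates along a dilation of $S$, so

$$\sum_jh_j=\operatorname{tr}[(M-\lambda I)M^{-1}]\le p .$$

Each $h_j$ is integrable, since $|h_j|\le\|S_j\|_2/\sqrt\lambda$. Apply the first bound of Lemma 4(2) to unblocked columns and the second to blocked ones. By (8), the first sum in (9) is at most $p+sn\theta\le(1+\delta)p$.

Finally, $\mathbf 1_{\tau_j\ge5}(\tau_j-2)\gamma_j\ge(\tau_j-5)\rho_j$. Given the other columns, $\tau_j$ has mean $(s/r)\operatorname{tr}Q\ge s(1-q/r)$. Since $1-q/r\ge1-(1+c)^{-1/2}$, the second bound in (9) follows from the first. ∎

### 5.3 Deleting rows

For a blocked column we will use Lemma 4(3), at the price of deleting six rows. These rows must be chosen so that the remaining columns still expand. Let $\mathcal E(J,D)$ be the event that, for all $T\subseteq J$,

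$$
|N(T)|\ge\min\{12|T|,q\},\qquad\text{and}\qquad |N(T)\setminus D|\ge6|T|\ \text{ whenever }|T|\le k .
$$

It depends only on the supports of the columns in $J$. The event $\mathcal E([n],\emptyset)$ is exactly (4). In this subsection we assume $k>0$.

**Lemma 6 (Preserving expansion).** *Let $|D|\le6(k-1)$ and $j\in J$. On $\mathcal E(J,D)$, there is a set $R\subseteq N_j\setminus D$ of six rows for which $\mathcal E(J\setminus\{j\},D\cup R)$ holds.*

*Proof.* We build $R$ one row at a time, starting from the empty set. We maintain

$$\psi(T)\equiv|N(T)\setminus(D\cup R)|-6|T|\ge0\qquad\text{for all }T\subseteq J\setminus\{j\}\text{ with }|T|\le k.$$

The function $\psi$ is submodular on subsets of $J$. It is positive whenever $k<|T|\le2k$, because $|D\cup R|\le6k$ and $q>18k$.

Call $T\subseteq J\setminus\{j\}$ *tight* if $|T|\le k$ and $\psi(T)=0$. For tight $T$ and $T'$, submodularity gives $\psi(T\cup T')\le0$. So their union has size at most $k$ and is tight. Hence there is a tight set $T^*$ containing all others.

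If $|R|<6$, then $\psi(T^*\cup\{j\})\ge-|R|>-6$. This follows from $\mathcal E(J,D)$ if $|T^*|<k$, and from positivity if $|T^*|=k$. Therefore $N_j$ has a row outside $D\cup R\cup N(T^*)$. Adding it to $R$ leaves $\psi$ unchanged on tight sets and lowers it by at most one on the others. ∎

The next bound is exponential in $p$. We use it only at depth $k$, where it is multiplied by $\delta^{k-1}$.

**Lemma 7 (A crude bound).** *In every state, $\mathbb E[\mathbf 1_{\mathcal E(J,D)}\operatorname{tr}M^{-1}]\le ns^p$.*

*Proof.* Assume $d\ge1$, and condition on supports satisfying $\mathcal E(J,D)$. The rows $y_i$ of $S^DU$, for $i\notin D$, are then independent centered Gaussian vectors with covariances $\Sigma_i=\sum_{j:\,i\in N_j}u_ju_j^T$.

A vector $v\sim\mathcal N(0,M^{-1})$ satisfies $\mathbb E\|v\|_2^4\ge(\operatorname{tr}M^{-1})^2$. Write this moment as an integral and average over the $y_i$ to get

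$$
\mathbb E\frac{(\operatorname{tr}M^{-1})^2}{(\det M)^{1/2}}\le(2\pi)^{-d/2}\int_{\mathbb R^d}\|v\|_2^4\prod_{i\notin D}(1+v^T\Sigma_iv)^{-1/2}\,dv. \tag{10}
$$

We have $\|v\|_2^4\le n\sum_l(u_l^Tv)^4$. For each $l$, choose four rows of $N_l\setminus D$. Their factors in (10) multiply to at most $(u_l^Tv)^{-4}$. It therefore suffices to bound the integral of the product over $I$, where $I$ is $[r]\setminus D$ with any four rows removed, and to multiply by $n^2$.

Put $a=1+k/p\le8/7$, $\ell_j=\|u_j\|_2^2$ and $\hat u_j=u_j/\|u_j\|_2$. On $\mathcal E(J,D)$, every nonempty $T\subseteq J$ has $|N(T)\setminus D|\ge\min\{6|T|,p+5k\}$. Hence

$$|N(T)\cap I|\ge a\min\{|T|,p\}\ge a\sum_{j\in T}\ell_j .$$

By the max-flow min-cut theorem, there are weights $a_{ij}\ge0$, supported on $i\in N_j\cap I$, with $\sum_ia_{ij}=a\ell_j$ and $\sum_ja_{ij}\le1$. Since $a_{ij}\le a\ell_j$, concavity of the logarithm gives

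$$
\prod_{i\in I}(1+v^T\Sigma_iv)\ge\prod_{i\in I}\Big(1+\sum_ja_{ij}\frac{(\hat u_j^Tv)^2}{a}\Big)\ge\prod_j\Big(1+\frac{(\hat u_j^Tv)^2}{a}\Big)^{a\ell_j}.
$$

Ball's form of the Brascamp–Lieb inequality [2] states that if unit vectors $\hat u_j$ and positive weights $\ell_j$ satisfy $\sum_j\ell_j\hat u_j\hat u_j^T=I_d$, then

$$\int_{\mathbb R^d}\prod_jG(\hat u_j^Tv)^{\ell_j}\,dv\le\Big(\int_{\mathbb R}G\Big)^d$$

for every integrable $G\ge0$. For $G(x)=(1+x^2/a)^{-a/2}$ we have $\int G\le2a^{3/2}/(a-1)\le\sqrt{2\pi}\,p/k$. So (10) is at most $n^2(p/k)^p$.

Hadamard's inequality and independence give

$$\mathbb E\det M\le s^d\prod_{i\notin D}\big(1+\mathbb E\|y_i\|_2^2/s\big)\le(es)^p .$$

By Cauchy–Schwarz and Jensen's inequality, $\mathbb E\operatorname{tr}M^{-1}\le n(p/k)^{p/2}(es)^{p/4}$. This is at most $ns^p$, since $p/k\le s$. ∎

## 6 Total Risk Above the Threshold

We now show that blocked columns contribute a negligible amount to the expectation.

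**Lemma 8 (Blocked columns).** *In every state of the form $([n],\emptyset,L)$,*

$$\mathbb E\Big[\mathbf 1_{\mathcal E([n],\emptyset)}\sum_{j\text{ blocked}}\Gamma_j\Big]=O(p/s^2).$$

*Proof.* If $k=0$, no column is blocked, so assume $k>0$. Define

$$
F_t=\sup\ \mathbb E\Big[\mathbf 1_{\mathcal E(J,D)}\sum_{j:\,i\in N_j}\Gamma_j\Big],
$$

where the supremum is over all states of depth $t$ and all rows $i\in[r]$, deleted or not. Define $B_t$ in the same way, with the sum restricted to blocked columns. The indicators do not depend on the nonzero values of column $j$, so we may replace $\Gamma_j$ by $\gamma_j$.

By Lemma 4(1) and (9), unblocked columns contribute at most $(s/r)\,s\sum_j\mathbb E\rho_j=O(s)$ to $F_t$. Thus

$$F_t\le O(s)+B_t. \tag{11}$$

Fix a state of depth $t<k$, a row $i$ and a column $j$. For a set $R\subseteq[r]\setminus D$ of six rows, write $\mathcal E_R=\mathcal E(J\setminus\{j\},D\cup R)$. Lemmas 6 and 4(3) give the pointwise bound

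$$
\mathbf 1_{\mathcal E(J,D)}\,\gamma_j\le\frac1{24}\sum_R\mathbf 1_{R\subseteq N_j}\,\mathbf 1_{\mathcal E_R}\operatorname{tr}[(Q_{RR})^{-1}].
$$

The last two factors do not depend on column $j$. Applying (8) with $A=R\cup\{i\}$ yields

$$
\mathbb E\big[\mathbf 1_{\mathcal E(J,D)}\mathbf 1_{i\in N_j}\mathbf 1_{\tau_j<5}\,\gamma_j\big]\le\frac\theta{24}\sum_R\Pr[R\cup\{i\}\subseteq N_j]\ \mathbb E\big[\mathbf 1_{\mathcal E_R}\operatorname{tr}[(Q_{RR})^{-1}]\big]. \tag{12}
$$

Let $M'$ and $\Gamma'_l$ belong to the state $(J\setminus\{j\},D\cup R,L_j)$, which has depth $t+1$. Let $Z_R$ consist of the rows of $Z$ in $R$. Then $M'=Z^TZ-Z_R^TZ_R+\lambda I$, and the Woodbury identity gives

$$(Q_{RR})^{-1}=I_6+Z_R(M')^{-1}Z_R^T .$$

Given the supports, the values in the rows $R$ are independent of $M'$. Averaging over these values gives

$$
\mathbb E\big[\mathbf 1_{\mathcal E_R}\operatorname{tr}[(Q_{RR})^{-1}]\big]\le6+\sum_{i'\in R}\mathbb E\Big[\mathbf 1_{\mathcal E_R}\sum_{l:\,i'\in N_l}\Gamma'_l\Big]\le6(1+F_{t+1}).
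$$

The probabilities in (12) sum to at most $(s/r)\binom s6$. Summing over $j$, we obtain

$$B_t\le\frac pr\,\delta\,(1+F_{t+1}). \tag{13}$$

Together, (11) and (13) give $1+F_t\le O(s)+\delta(1+F_{t+1})$. Lemma 7 gives $F_k\le ns^p$. By Lemma 2,

$$1+F_1\le O(s)+\delta^{k-1}(1+ns^p)=O(s).$$

Each column meets exactly $s$ of the $r$ rows. So the expectation in the lemma is at most $(r/s)B_0$, which by (13) is $O(\delta p)=O(p/s^2)$. ∎

**Theorem 2 (Near-optimal total risk).** *For every $c>0$ there is a $C$ such that the following holds under (3). On every design, the screened scheme preserves rank almost surely, $\tilde\beta$ is unbiased, and*

$$
\mathbb E\|X\tilde\beta-X\beta_0\|_2^2\le\Big(1+C\sqrt{\tfrac{\log s}s}+C\sqrt{\tfrac{r\log r}n}\Big)\frac n{r-p}\,p\sigma^2,
$$

*where the expectation is over the noise and the screened scheme. In particular, (1) holds.*

*Proof.* Take the state $([n],\emptyset,\operatorname{range}X)$, and put $\bar\tau=s(1-p/r)$. Given the other columns, $\tau_j$ is a sum of $s$ numbers in $[0,1]$ drawn without replacement. By (6), its mean is at least $\bar\tau$. Hoeffding's inequality [11, Theorems 1 and 4] shows that $\tau_j<\bar\tau-w$ has conditional probability at most $e^{-2w^2/s}=s^{-2}$.

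We split $\mathbb E[\mathbf 1_{\mathcal E([n],\emptyset)}\operatorname{tr}M^{-1}]$ into three parts.

1. Columns with $\tau_j\ge\bar\tau-w$ contribute at most $(1+\delta)p/(\bar\tau-w-2)$, by (9).
2. Columns with $5\le\tau_j<\bar\tau-w$ contribute at most $s^{-2}\cdot s\sum_j\mathbb E\rho_j=O(p/s^2)$, by Lemma 4(1) and (9).
3. Blocked columns contribute $O(p/s^2)$, by Lemma 8.

These bounds are uniform in $\lambda$. Letting $\lambda\downarrow0$, monotone convergence gives

$$
\mathbb E\Big[\mathbf 1_{\mathcal E([n],\emptyset)}\operatorname{tr}\big[(U^TS^TSU)^{-1}\big]\Big]\le(1+O(\epsilon))\,\frac{pr}{s(r-p)}, \tag{14}
$$

where the trace is $+\infty$ for a singular matrix. Hence accepted draws preserve rank almost surely, and $\tilde\beta$ is unbiased.

For such draws, $\|P\|_F^2\le\|S\|_2^2\operatorname{tr}[(U^TS^TSU)^{-1}]$. Combining (5), (14) and Lemma 3 gives

$$
\mathbb E\big[\|P\|_F^2\mid\text{acceptance}\big]\le\frac{(1+4\eta)(1+O(\epsilon))}{1-2/s}\cdot\frac{np}{r-p}.
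$$

The risk bound follows from (2). Since $n/(n-p-1)=1+O(\eta)$, this bound and Proposition 1 give (1). ∎

**Corollary 1 (Sharp threshold).** *Suppose that $r\ge(1+c)p$, $n/(r\log r)\to\infty$ and $s_*\to\infty$. Then $\mathcal I_{s_*-1}=\infty$, while $\mathcal I_s=(1+o(1))\,n/(r-p)$ for some $s=s_*+O(\sqrt{s_*\log s_*})$.*

Corollary 1 follows directly from Theorems 1 and 2. The threshold differs from those for subspace embeddings in both directions. Take $r$ to be a fixed multiple of $p$.

1. If $n$ is superpolynomial in $p$, then $s_*\gg\log p$. The sparsity that suffices for a subspace embedding [10] cannot give bounded total risk.
2. If $n\asymp p\log^4p$, then $O(\log\log p)$ nonzeros per column give asymptotically optimal risk. This is far below the lower bound of order $\sqrt{\log p/\log\log p}$ that [3] proves, under its overlap condition, for constant injectivity.

## 7 Sketching Diagnostics

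Chi and Ipsen propose to test a sketch by checking that $P_0=I$, and to select $r$ from the probability of passing this test. Lemma 1 shows a limit of that diagnostic. If an oblivious scheme can fail the test on one design, then there are orthonormal designs on which it passes with probability one and has arbitrarily large risk.

This applies to every scheme that gives positive probability to a single matrix, because that matrix has a nonzero null vector. Examples include uniform sampling, subsampled randomized Hadamard transforms, and sign matrices of any density.

By Theorem 1, it also applies to every scheme below the threshold, however its entries are distributed. The experiment in [4] has $n=105{,}142$ and $p=21$. For these dimensions, $s_*=6$ at $r=100$, and $s_*=19$ at $r=25$. The latter is the sketching dimension that the diagnostic suggests there for Gaussian sketches. At that dimension, any oblivious scheme with bounded worst-case risk must be nearly dense.

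Conditions (4) and (5) provide a different kind of test. They involve only $S$, and restricting the sparse Gaussian law to the draws that pass gives the risk bound of Theorem 2 for every design.

## 8 Discussion

For a single sketching matrix, unbiasedness requires only rank preservation, which is much weaker than small variance. For oblivious schemes in the regime of Corollary 1, this difference costs nothing in sparsity to first order. Unbiasedness on all designs, bounded worst-case risk, and asymptotically optimal risk all become possible at $(1+o(1))s_*$ nonzeros per column.

Our results have three limitations. We do not give an efficient algorithm for checking the expansion condition (4), although a random draw satisfies it with high probability. Theorem 2 is sharp for the predictive risk, and it does not give the analogous sharp bound for the total variance matrix in the Loewner order. Finally, we do not know whether the window $O(\sqrt{s_*\log s_*})$ can be narrowed.
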